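# When Minority Inclusion Enhances Majority Performance: Sharp Conditions and the Optimal Amount

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training samples from a minority group can lower test error on the majority group. Chari, Ba, Athreya and Kadambi named this the MIME effect and gave sufficient conditions for a single update of a one-dimensional perceptron. We treat complete training runs in high dimension, against a majority-only baseline that may use any learning rates, including adaptive ones. For Gaussian groups we prove a necessary and sufficient condition for MIME, valid at every sample budget and every acute angle between the ideal hyperplanes. For large budgets we find the optimal number of minority samples in closed form. For general distributions we give sharp criteria, and show that a harder minority can help the perceptron beat every majority-only learner by an arbitrary factor.

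## 1 Introduction

Suppose a classifier will be tested only on a majority group, and its training budget is fixed. Chari et al. [1] observed that spending part of the budget on a minority group can lower the test error. In their experiments, majority accuracy rises with the minority share and then falls.

Their theorems compare one minority sample with one majority sample at the same small learning rate. The expected gain from such an update is proportional to the learning rate, so a majority sample with a larger rate would gain just as much. This leaves open whether the effect survives tuning and whether it accumulates over training. Their argument beyond one dimension is qualitative, and they leave the optimal amount of inclusion to future work. This paper addresses all four questions.

### 1.1 Contributions

- We determine the optimal learning curve with and without minority data when there is no domain gap (Key Result 1).
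- We characterize MIME under domain gap and derive the optimal amount of inclusion. Unlike in [1], the gap may be far larger than the classifier's current error (Key Result 2).
- We give sharp criteria for general distributions (Key Result 3) and for complete runs in the one-dimensional model of [1] (Key Result 4).

### 1.2 Outline of Theoretical Scope

The learner is a perceptron on fixed features, as in [1], and each sample is used once. Minority samples replace majority samples. Theorems 1–3 let the dimension and the budget grow in proportion, and Theorem 4 is one-dimensional. Theorem 2 is the main result. The supplement contains complete proofs.

## 2 Related Work

**Learning from several groups:** Adding shifted data trades variance for bias [2], which can make the target error non-monotone in the amount added [3]. Mismatched training proportions can help when the test distribution is itself a mixture [4]. Transfer and bias between subpopulations have been computed in teacher-mixture models [5,6]. We ask when shifted samples beat the *same number* of target samples after both options are fully tuned.

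**Sample difficulty:** Weinshall and Amir [7] relate difficulty to convergence speed. Wilson et al. [8] derive an optimal training error rate of about 15.87% in a different model. Sorscher et al. [9] predict that easy examples are preferable when data are scarce and hard ones when data are abundant. Closest in method, Saglietti et al. [10] analyze online curricula, and Mignacco and Mori [11] numerically optimize curricula and learning rates on the limiting dynamics. The easy-then-hard order in Theorem 1 echoes these findings. Here optimality is proved against all adaptive schedules for the stochastic process itself.

**Online learning in high dimension:** The differential equation limit in Lemma 3 is a standard tool [12,13]. Choosing updates to maximize instantaneous progress goes back to [14,15]. Our converse bounds need two further tools: a bound valid for arbitrary adaptive steps (Lemma 1) and a potential that accounts for domain gap (Lemma 4).

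## 3 Sharp Conditions for the MIME Effect

Labels are $y=\pm1$. Group $g=0$ is the majority and $g=1$ the minority. We write $\phi,\Phi$ for the standard normal density and distribution function, and $x_+=\max(x,0)$.

- **Assumption 1:** In a suitable orthonormal basis, a signed sample $z=yx$ from group $g$ equals $(U_g,\xi)\in\mathbb R^k\times\mathbb R^d$. The signal $U_g$ has a fixed law with finite fourth moment. The nuisance $\xi\sim\mathcal N(0,I_d)$ is independent of it.
- **Assumption 2:** The learner starts at $w_0\sim\mathcal N(0,I/d)$ and makes $K=\lfloor\alpha d\rfloor$ steps $w_{t+1}=w_t+\gamma_t\mathbf 1\{w_t\cdot z_t\le0\}z_t$.

Unit nuisance variance is only a normalization, since rescaling a group rescales its learning rate.

**Definition 1 (Schedule):** *A schedule chooses the group $g_t$ and the rate $\gamma_t\ge0$ before $z_t$ is drawn. It may use the whole past and the true distributions.*

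Our lower bounds on error cover all schedules. The schedules we construct are deterministic and do not use the basis in Assumption 1.

**Definition 2 (MIME):** *$R_d(\alpha)$ is the infimum over schedules of the expected majority test error of $w_K$. $R_d(\alpha,n)$ is the infimum over schedules with exactly $\lfloor nd\rfloor$ minority samples. MIME holds at budget $\alpha$ if*
$$\limsup_{d\to\infty}R_d(\alpha)<\liminf_{d\to\infty}R_d(\alpha,0).$$

**Definition 3 (State and efficiency):** *The state of $w=(a,w^\perp)$ is $m=a/|w^\perp|\in\mathbb R^k$. Its error on group $g$ is $\epsilon_g(m)=\mathbb E\,\Phi(-m\cdot U_g)$. With $N$ an independent standard normal, the efficiency in direction $\ell$ is*
$$H_g(m;\ell)=\frac{(\ell\cdot F_g(m))_+^2}{\epsilon_g(m)},\qquad F_g(m)=\mathbb E\big[(U_g-mN)\mathbf 1\{m\cdot U_g+N\le0\}\big].$$

Key Results 1 and 2 concern symmetric Gaussian mixtures:
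$$U_g\sim\mathcal N(\mu_g,I_2),\qquad \mu_0=(s,0),\quad\mu_1=(r,r\delta),\qquad 0<r<s,\quad\delta\ge0.$$
The domain gap $\delta$ is the tangent of the angle between the ideal normals. If that angle is acute and the minority has the larger overlap (Bayes error), then $0<r<s$ is automatic. Put
$$\psi(x)=x^2\Phi(-x),\qquad\Lambda=\frac{\psi(r)}{\psi(s)},\qquad\rho(q)=\sqrt{\frac q{1+q}},$$
$$A_0(q)=s^2\Phi(-s\rho(q)),\qquad A_1(q)=r^2\Phi(-r\rho(q)),\qquad\tau(q)=\int_0^q\frac{dx}{A_0(x)}.$$
Finally, let $q_\alpha=\tau^{-1}(\alpha)$, $\rho_\alpha=\rho(q_\alpha)$ and $\mathcal E(\alpha)=\Phi(-s\rho_\alpha)$.

### Key Result 1: MIME survives optimal tuning above an exact budget

**Theorem 1:** *For every $\delta$, $R_d(\alpha,0)\to\mathcal E(\alpha)$. If $\delta=0$, then $R_d(\alpha)\to\Phi(-s\rho(q^*))$, where*
$$\int_0^{q^*}\frac{dx}{\max\{A_0(x),A_1(x)\}}=\alpha,\tag{1}$$
*and there are two cases.*

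1. *If $\Lambda\le1$, MIME holds at no budget.*
2. *If $\Lambda>1$, a unique $\alpha_c>0$ solves $\psi(r\rho_{\alpha_c})=\psi(s\rho_{\alpha_c})$, and MIME holds exactly for $\alpha>\alpha_c$. The optimum is approached by switching once from majority to minority samples, after about $\alpha_cd$ steps. As $\alpha\to\infty$, inclusion divides the limiting excess error over $\Phi(-s)$ by a factor tending to $\Lambda$.*

**Proof (Sketch):** Let $q$ be the squared cotangent of the angle between $w$ and the ideal normal. At any learning rate, a sample from group $g$ raises $q$ by at most about $A_g(q)/d$ on average, and one rate attains this. The ratio $A_1/A_0$ increases with $q$. ∎

### Key Result 2: Domain gap limits the optimal amount of inclusion

Since $\mathcal E$ is the best majority-only learning curve, reaching error $\mathcal E(\alpha+S)$ at budget $\alpha$ is worth $Sd$ extra majority samples. Define
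$$S(n)=n\left(\frac{\Lambda}{1+n\delta^2\psi(r)}-1\right).$$

**Theorem 2:** *Let $\delta\ge0$ be arbitrary.*

*(a) MIME holds at budget $\alpha>0$ if and only if*
$$\psi(r\rho_\alpha)>\psi(s\rho_\alpha).\tag{2}$$
*When (2) fails, $R_d(\alpha)\to\mathcal E(\alpha)$.*

*(b) For all $0\le n\le\alpha$,*
$$\liminf_dR_d(\alpha,n)\ge\mathcal E(\alpha+S(n)).$$
*Conversely, for each $n\ge0$ and $\zeta>0$, and all sufficiently large $\alpha$,*
$$\limsup_dR_d(\alpha,n)\le\mathcal E(\alpha+S(n)-\zeta).$$

*(c) If $\delta>0$ and $\Lambda>1$, the unique maximizer of $S$ and its value are*
$$n^*=\frac{\sqrt\Lambda-1}{\delta^2\psi(r)},\qquad S(n^*)=\frac1{\delta^2}\left(\frac1{\sqrt{\psi(s)}}-\frac1{\sqrt{\psi(r)}}\right)^2.$$
*Choosing the amount of inclusion adaptively cannot gain more: $\liminf_dR_d(\alpha)\ge\mathcal E(\alpha+S(n^*))$ for every $\alpha$.*

The optimally tuned majority-only classifier has errors $\Phi(-s\rho_\alpha)$ and $\Phi(-r\rho_\alpha)$ on the two groups. Thus these two error rates alone decide (2).

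**Proof (Sketch):** Minority updates also tilt $w$ toward the minority normal. A family of potentials charges for this tilt, and optimizing over the family gives $S(n)$. A majority phase followed by a minority phase attains the bound for large budgets. ∎

### Key Result 3: Efficiency decides MIME for general distributions

**Theorem 3:** *(a) Let $k=1$. Suppose each $U_g$ has a bounded density $f_g$ and $\Pr(U_g<0)>0$. Suppose $\mathbb EU_0>0$ and $f_0(u)\ge f_0(-u)$ for $u>0$. Define $q_\alpha$ and $q^*$ as above, now with $A_g(q)=H_g(\sqrt q;1)$. Then*
$$R_d(\alpha,0)\to\epsilon_0(\sqrt{q_\alpha}),\qquad R_d(\alpha)\to\epsilon_0(\sqrt{q^*}).$$
*MIME holds if and only if $A_1(q)>A_0(q)$ for some $q<q_\alpha$.*

*(b) Let $k$, $U_0$ and $U_1$ be arbitrary, and start instead from a classifier with state $m^\circ$. Put $p=-\nabla\epsilon_0(m^\circ)$. Suppose $p\cdot m^\circ>0$ and $\epsilon_0(cm^\circ)>\epsilon_0(m^\circ)$ for $0\le c<1$. The least expected majority error after $\lfloor hd\rfloor$ further samples from group $g$ is*
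$$\epsilon_0(m^\circ)-h\,\frac{H_g(m^\circ;p)}{2\,p\cdot m^\circ}+o(h).$$
*Here we first take the upper or lower limit in $d$, and then let $h\to0$.*

The hypotheses in (b) say that enlarging the nuisance part of $w$ hurts the majority. A short block of minority samples wins if $H_1>H_0$ and loses if $H_1<H_0$. Taking $U_g=(yx,y)$ for a scalar feature $x$ supplies a bias term. This covers the unequal priors, general class distributions and shifted thresholds of [1], in the presence of nuisance features.

**Proof (Sketch):** Efficiency bounds the growth of $(\ell\cdot m)_+^2$ for any signal law. Part (a) uses $\ell=1$, and part (b) uses $\ell=p$. ∎

**Corollary:** *Fix $0<r<s$ and $C>1$. Let $U_0\sim\mathcal N(s,1)$ and $U_1\sim\mathcal N(\sigma r,\sigma^2)$, so the minority has the larger overlap. Let labels be uniform and independent of $z$, and let the ideal normal be uniformly random and unknown. For small enough $\sigma$ and all large $\alpha$, a perceptron using both groups has limiting excess majority error at least $C$ times smaller than that of any learning algorithm given $K$ majority samples.*

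### Key Result 4: The criterion for complete runs in one dimension

Now take the model of [1, Theorem 1]. Labels are uniform and $x\mid y,g\sim\mathcal N(y\sigma_gs_g,\sigma_g^2)$, with $s_g>0$. The classifier is $\operatorname{sign}(x-\theta)$, and a mistake replaces $\theta$ by $\theta-\gamma y$. The overlap is $O_g=\Phi(-s_g)$, and the density at the ideal threshold is $l_g=\phi(s_g)/\sigma_g$.

**Theorem 4:** *Start at $\theta_0\ne0$ and put $\kappa=s_0\phi(s_0)/(2\sigma_0^2)$. Over deterministic sequences of rates and of groups from a set $G$, the least expected excess majority error after $K$ steps is*
$$\frac{\kappa+o(1)}{K\max_{g\in G}l_g^2/O_g}.$$

The one-step comparison in [1] rests on $l_1>l_0$. After tuning, inclusion improves the leading term exactly when $l_1^2/O_1>l_0^2/O_0$.

**Proof (Sketch):** The upper bound is classical stochastic approximation [16]. For the lower bound, the reciprocal of a truncated mean squared error grows by at most about $l_g^2/O_g$ per step. ∎

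## 4 Evaluating the Conditions on Examples

**Greater overlap is not enough:** The function $\psi$ increases up to $x\approx1.19$, where $\Phi(-x)\approx11.7\%$, and then decreases. If the majority's Bayes error exceeds this level, (2) fails for every $r<s$ and every budget. This is consistent with [1], where the learning rate is held fixed.

**Large gains are possible:** For $s=3$, $r=1.2$ and no gap, $\Lambda\approx13.6$. The factor is unbounded as $s$ grows.

**A large gap still permits a gain:** Keep these values and set the angle to $45^\circ$. For large budgets, the optimum uses about $16d$ minority samples and gains the equivalent of $44d$ extra majority samples. The gain vanishes at about $76d$ minority samples.

## 5 Discussion

**Optimal inclusion:** For $\Lambda>1$ and $\delta>0$, $S(n)$ rises and then falls, as the empirical curves in [1] do. With a fixed gap, the optimal *number* of minority samples stabilizes as the budget grows. With no gap and $\alpha>\alpha_c$, a *fraction* $1-\alpha_c/\alpha$ is optimal.

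**Limitations:** Theorems 1–3 are limits in $d$ with isotropic Gaussian nuisance features. With a gap and a finite budget, we decide whether MIME holds and bound its size, but do not compute the optimum exactly. Only the Corollary compares against learners other than the perceptron. We report no experiments.

**Conclusion:** MIME persists over complete, optimally tuned runs. It is decided by squared useful drift divided by mistake rate, and domain gap caps the total benefit.

---

# Supplementary Contents

Section A proves three general lemmas. Sections B–E prove Theorems 1–4.

We write $o_P(1)$ for a quantity tending to zero in probability as $d\to\infty$. Lower bounds are proved along an arbitrary sequence of schedules, so they apply to the infima in Definition 2. Errors are bounded, so bounds in probability pass to expectations.

## A General Lemmas

**Lemma 1:** *If $m_0$ is bounded in probability, so is $\max_{t\le K}|m_t|$. For each fixed $\ell$, uniformly in $0\le j\le t\le K$,*
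$$(\ell\cdot m_t)_+^2-(\ell\cdot m_j)_+^2\le\frac1d\sum_{i=j}^{t-1}H_{g_i}(m_i;\ell)+o_P(1).\tag{3}$$

*Proof.* Condition on the past and consider one step. Put
$$c=\gamma/|w^\perp|,\qquad N=w^\perp\cdot\xi/|w^\perp|,\qquad\chi^2=|\xi|^2-N^2.$$
Then $U,N,\chi$ are independent, $N$ is standard normal, and $\chi^2$ is chi-squared with $d-1$ degrees of freedom. The mistake indicator is $I=\mathbf 1\{m\cdot U+N\le0\}$. On a mistake, the new state is
$$m'=(m+cU)/D,\qquad D^2=(1+cN)^2+c^2\chi^2.$$
For real $Y,W$ and $V=W-YN$, Lagrange's identity gives
$$\frac{(Y+cW)^2}{D^2}=Y^2+\frac{V^2-J^2}{\chi^2},\qquad J=\frac{V(1+cN)-Yc\chi^2}{D}.\tag{4}$$

*Boundedness.* Applying (4) to each coordinate gives $|m'|^2\le|m|^2+|U-mN|^2/\chi^2$. Since $\mathbb E\chi^{-2}=1/(d-3)$, the process $(1+C/d)^{-t}(1+|m_t|^2)$ is a nonnegative supermartingale given $m_0$, for a constant $C$. The maximal inequality proves the first claim. We may therefore stop the process when $|m_t|$ exceeds a fixed large $M$.

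*Upward jumps.* Set $Y=\ell\cdot m$, $Y'=\ell\cdot m'$ and $W=\ell\cdot U$. Using (4) with $Y_+$ in place of $Y$ gives
$$(Y')_+^2\le Y_+^2+(W-Y_+N)^2/\chi^2.$$
The last term has second moment $O(d^{-2})$. By a union bound, the largest upward jump of $Y_+^2$ is $o_P(1)$.

*Drift.* Fix $\zeta>0$. When $Y\ge\zeta$, let
$$Z=\max\{d((Y')_+^2-Y^2),\,-d^{1/4}\}.$$
We claim that $\mathbb EZ\le H_g(m;\ell)+o(1)$, uniformly in $c\ge0$, $|m|\le M$ and $Y\ge\zeta$.

Otherwise, take a violating sequence along which $g$ is fixed, $m$ converges, and $Ycd\to x\in[0,\infty]$. Use the same $U,N$ for all $d$. Then $I$ converges almost surely and $\chi^2/d\to1$ in probability. By (4), $Z_+\le dV^2/\chi^2$, which is bounded in $L^2$.

- If $x<\infty$, then $D\to1$, $Y'-Y\to0$ and $J\to V-x$ in probability. Hence $Z\to I(2xV-x^2)$ in probability. This limit has mean $2x\,\ell\cdot F_g-x^2\epsilon_g\le H_g$.
- If $x=\infty$, then $|J|\ge Y\chi^2/(c^{-1}+|N|+\chi)-|V|\to\infty$ in probability. Hence $Z_+\to0$ in probability.

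In both cases, uniform integrability of $Z_+$, Fatou's lemma and continuity of $H_g$ give a contradiction.

*Summation.* We have $\mathbb EZ^2=O(d^{1/2})$. So the martingale
$$d^{-1}\sum_i\mathbf 1\{Y_i\ge\zeta\}\big(Z_i-\mathbb E[Z_i\mid\text{past}]\big)$$
has variance $O(d^{-1/2})$, and is uniformly $o_P(1)$ by Doob's inequality. This proves (3) simultaneously on all intervals where $Y_i\ge\zeta$ for $j\le i<t$.

On any other interval, take the last $i<t$ with $Y_i<\zeta$. Then $(Y_{i+1})_+^2\le\zeta^2+o_P(1)$, and the preceding bound applies from $i+1$ to $t$. Since $H_g\ge0$, (3) holds with an extra $\zeta^2$. As $\zeta$ is arbitrary, the lemma follows. ∎

**Lemma 2:** *Let $X_t,b_t\ge0$ satisfy $X_0=o_P(1)$, $\max_tb_t/d=o_P(1)$ and, uniformly in $j\le t\le K$,*
$$X_t-X_j\le\frac1d\sum_{i=j}^{t-1}b_i+o_P(1).\tag{5}$$
*Let $A$ be continuous and positive on $[0,q]$. Suppose $b_i\le c_iA(X_i)$ whenever $0<X_i<q$, where $c_i\ge0$ and $d^{-1}\sum_{i<K}c_i\le\bar c+o(1)$. If $\bar c<\int_0^qdx/A(x)$, then $\Pr(X_K\ge q)\to0$.*

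*Proof.* Cut $[0,q]$ into cells of equal length $h$, and suppose $X_0\le h$ and $X_K\ge q$. For each cell $[x,x+h]$ except the first, let $t$ be the first time with $X_t\ge x+h$. Let $j$ be the last earlier time with $X_j\le x$. For $j<i<t$, $X_i$ lies in the interior of the cell, so (5) gives
$$\frac h{\max_{[x,x+h]}A}\le\frac1d\sum_{j<i<t}c_i+o_P(1).$$
The index sets of different cells are disjoint, so the right sides sum to at most $\bar c+o_P(1)$. For small fixed $h$, the left sides sum to more than $\bar c$. ∎

**Lemma 3:** *(a) Let $g(t)$ and $\eta(t)\ge0$ be bounded controls on $[0,\alpha]$ with finitely many continuous pieces. Let $m(t)$ solve*
$$\dot m=\eta F_g(m)-\tfrac12\eta^2\epsilon_g(m)\,m.\tag{6}$$
*If $m_0\to m(0)$ and $|w_0^\perp|\to1$ in probability, a deterministic schedule with these groups achieves $m_K\to m(\alpha)$ in probability.*

*(b) Let $e$ be a unit vector and $G$ a set of groups, with $F_g(xe)$ parallel to $e$ for $x\ge0$ and $g\in G$. Suppose $A(x)=\max_{g\in G}H_g(\sqrt x\,e;e)$ is positive on $[0,q]$ and $\int_0^qdx/A(x)<\alpha$. Then such controls, with groups in $G$, lead from $0$ to $\sqrt q\,e$.*

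*Proof.* (a) Write $F_g=B_g+m\omega_g$, where $B_g=\mathbb E[U_g\Phi(-m\cdot U_g)]$ and $\omega_g=\mathbb E\phi(m\cdot U_g)$. Define $v$ by $v(0)=1$ and $\dot v/v=\eta^2\epsilon_g-2\eta\omega_g$. With $a=\sqrt v\,m$ and $\Gamma=\eta\sqrt v$, equation (6) becomes
$$\dot a=\Gamma B_g(a/\sqrt v),\qquad\dot v=\Gamma^2\epsilon_g(a/\sqrt v)-2\Gamma\sqrt v\,\omega_g(a/\sqrt v).\tag{7}$$

Use $\gamma_i=\Gamma(i/d)/d$. The increments of $a_i$ and $v_i=|w_i^\perp|^2$ are $\gamma_iIU$ and $2\gamma_i\sqrt{v_i}\,IN+\gamma_i^2I|\xi|^2$. Fix a compact neighborhood of the trajectory within $\{v>0\}$. There the increments have second moments $O(d^{-2})$. Their conditional means equal $d^{-1}$ times the right sides of (7), up to $O(d^{-2})$. Those right sides are Lipschitz in $(a,v)$. Doob's inequality and the discrete Gronwall inequality, applied until exit from the neighborhood, give uniform convergence in probability.

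(b) Begin with $\eta=1$ and a group attaining $A(0)$. After an arbitrarily short time, $e\cdot m>0$. From then on, the choice $\eta=e\cdot F_g/((e\cdot m)\epsilon_g)$ gives $\frac d{dt}(e\cdot m)^2=H_g(m;e)$. Partition the rest of $[0,q]$, and on each piece use a group that is best at its left endpoint. By uniform continuity, a fine partition gives total time below $\alpha$. Finish with $\eta=0$. ∎

## B Proof for Theorem 1

In the Gaussian model, $U_g-mN$ and $m\cdot U_g+N$ are jointly Gaussian and uncorrelated, hence independent. Therefore
$$F_g=\epsilon_g\mu_g,\qquad H_g(m;\ell)=(\ell\cdot\mu_g)_+^2\,\epsilon_g(m),\qquad\epsilon_g(m)=\Phi\Big(-\frac{m\cdot\mu_g}{\sqrt{1+|m|^2}}\Big).\tag{8}$$
Write $m=(m^{(1)},m^{(2)})$. For $u\ge0$ with $u\delta\le1$, define
$$Q(m)=\frac{(m^{(1)})_+^2}{1+(m^{(2)})^2},\qquad X^u(m)=\min_{v\ge u}\big[(m^{(1)}-vm^{(2)})_+^2+v^2\big]-u^2.$$
Then $X^u\ge0$ is continuous and $X^u(0)=0$. Also $\epsilon_0(m)\ge\Phi(-s\rho(Q(m)))$, with equality when $m^{(1)}\ge0$.

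**Lemma 4:** *We have $Q\le X^u+u^2$. Moreover, $X_t=X^u(m_t)$ satisfies (5), with $b_i=A_0(X_i)$ on majority steps and $b_i=(1-u\delta)^2A_1(X_i)$ on minority steps.*

*Proof.* The first claim follows by applying Cauchy–Schwarz to $m^{(1)}\le(m^{(1)}-vm^{(2)})_+\cdot1+v\cdot m^{(2)}$.

Suppose $m$ lies in the nonnegative quadrant. At $v_0=m^{(1)}m^{(2)}/(1+(m^{(2)})^2)$, the bracket defining $X^u$ equals $Q$. Replacing $v_0$ by $\max(u,v_0)$ does not increase its first term, and increases its second by at most $u^2$. Thus $X^u\le Q$ on the quadrant, and (8) gives
$$s^2\epsilon_0(m)\le A_0(X^u(m)),\qquad r^2\epsilon_1(m)\le A_1(X^u(m)).\tag{9}$$

Both efficiencies vanish for $\ell=(-1,0)$ and $\ell=(0,-1)$. By Lemma 1, the entire path lies within $o_P(1)$ of the quadrant. It is also bounded in probability, so (9) holds along it up to a uniform $o_P(1)$.

For $\ell=(1,-v)$ with $v\ge u$, (8) gives $H_0=s^2\epsilon_0$ and $H_1\le(1-u\delta)^2r^2\epsilon_1$. By Lemma 1 and (9), the bracket therefore satisfies (5) for each fixed $v$. When $|m|\le M$, its minimizers lie in a bounded interval, on which it is uniformly Lipschitz in $v$. A finite net makes (5) uniform over that interval. Choosing the $v$ that minimizes at time $j$ proves the lemma. ∎

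*The limits.* Apply Lemmas 4 and 2 with $u=0$, $c_i=1$ and $A=\max(A_0,A_1)$. For every $\delta$, this gives
$$\liminf_dR_d(\alpha)\ge\Phi(-s\rho(q^*)).\tag{10}$$
For majority-only schedules we may take $A=A_0$, which gives $\liminf_dR_d(\alpha,0)\ge\mathcal E(\alpha)$. Lemma 3 with $e=(1,0)$ matches the latter bound for every $\delta$, and matches (10) for $\delta=0$.

*The two cases.* The normal hazard rate $\lambda(x)=\phi(x)/\Phi(-x)$ is positive and increasing. Hence
$$\frac d{d\rho}\log\frac{\Phi(-r\rho)}{\Phi(-s\rho)}=s\lambda(s\rho)-r\lambda(r\rho)>0.$$
So $A_1/A_0=\psi(r\rho)/\psi(s\rho)$ increases strictly from $r^2/s^2<1$ to $\Lambda$. This gives the two cases, and the construction in Lemma 3(b) switches groups at most once.

If $\Lambda>1$, then $q_\alpha/\alpha\to\psi(s)$ and $q^*/\alpha\to\psi(r)$. The factor $\Lambda$ follows from
$$\Phi(-s\rho(q))-\Phi(-s)\sim\frac{s\phi(s)}{2q}\qquad(q\to\infty).\tag{11}$$
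∎

## C Proof for Theorem 2

*Necessity in (a).* If (2) fails, monotonicity of $A_1/A_0$ gives $A_1\le A_0$ on $[0,q_\alpha]$. Then $q^*=q_\alpha$. By (10) and $R_d(\alpha)\le R_d(\alpha,0)$, we get $R_d(\alpha)\to\mathcal E(\alpha)$.

*Lower bound in (b).* Since $A_1\le\Lambda A_0$, Lemmas 4 and 2 apply with $A=A_0$, taking $c_i=1$ on majority steps and $c_i=(1-u\delta)^2\Lambda$ on minority steps. Also $Q\le X^u+u^2$ and $\tau'\le1/\psi(s)$. Therefore
$$\tau(Q(m_K))\le\alpha-n+\frac{n\psi(r)(1-u\delta)^2+u^2}{\psi(s)}+o_P(1).$$
Choose $u=n\delta\psi(r)/(1+n\delta^2\psi(r))$, which satisfies $u\delta<1$. The right side becomes $\alpha+S(n)+o_P(1)$, as required.

*Part (c).* The derivative $S'(n)=\Lambda/(1+n\delta^2\psi(r))^2-1$ gives $n^*$ and $S(n^*)$. Now take $u=(1-\Lambda^{-1/2})/\delta$ in the preceding argument. Every $c_i$ equals $1$, whichever groups are used. Hence $\tau(Q(m_K))\le\alpha+u^2/\psi(s)+o_P(1)$, and $u^2/\psi(s)=S(n^*)$.

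*A two-phase schedule.* Fix $0<q<q_{\alpha-n}$. By Lemma 3(b), majority samples lead to $(\sqrt q,0)$ by time $\alpha-n$. Use minority samples for the remaining time $n$. For a constant $c>0$, let $P$ start at $0$ and set
$$\dot P=\epsilon_1(m),\qquad m=\frac{(q,0)+cP\mu_1}{\sqrt{q+c^2P}},\qquad\eta=\frac c{\sqrt{q+c^2P}}.$$
Then $dm/dP=\eta\mu_1-\eta^2m/2$, so $m$ solves (6) by (8). Lemma 3(a) realizes this path. Using $a^2/b\ge2a-b$, its endpoint satisfies
$$Q=\frac{(q+crP)^2}{q+c^2P+c^2r^2\delta^2P^2}\ge q+2crP-c^2P(1+r^2\delta^2P).\tag{12}$$

*Sufficiency in (a).* Take $c=r$ and $q=q_{\alpha-n-n^2}$, and let $n\to0$. Then $q=q_\alpha-nA_0(q_\alpha)+o(n)$, and the final value of $P$ is $n\Phi(-r\rho_\alpha)+o(n)$. By (12),
$$Q\ge q_\alpha+n\big(A_1(q_\alpha)-A_0(q_\alpha)\big)+o(n).$$
Under (2), this exceeds $q_\alpha$ for small $n>0$. So MIME holds.

*Upper bound in (b).* Take $q=q_{\alpha-n-\zeta/2}$ and $c=r/(1+n\delta^2\psi(r))$, and let $\alpha\to\infty$. Since $0\le P\le n$ and $q\to\infty$, (8) gives $\epsilon_1(m)\to\Phi(-r)$ uniformly during the minority phase. The final value of $P$ thus tends to $n\Phi(-r)$, and (12) gives
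$$\liminf_{\alpha\to\infty}(Q-q)\ge\frac{n\psi(r)}{1+n\delta^2\psi(r)}.$$
As $\tau'(x)\to1/\psi(s)$ for $x\to\infty$, we obtain $\tau(Q)\ge\alpha+S(n)-\zeta$ for large $\alpha$. ∎

## D Proof for Theorem 3

*Part (a).* We have
$$\epsilon_0'(m)=-\int_0^\infty u\,\phi(mu)\big(f_0(u)-f_0(-u)\big)\,du<0.$$
Let $A$ be $A_0$ or $\max(A_0,A_1)$. Then $A(0)\ge(\mathbb EU_0)^2/2>0$. For $m\ge0$, we have $|F_g(m)|\le\mathbb E|U_g|+\sup f_g$ and $\epsilon_g(m)\ge\Pr(U_g<0)/2$, so $A$ is bounded. If $A$ has a first zero $x_0$, local Lipschitz continuity of $F_g$ gives $A(x)=O((x-x_0)^2)$.

Whether or not there is a zero, $\int_0^qdx/A(x)$ thus increases continuously from $0$ to $\infty$ while $A$ remains positive. Hence $q_\alpha$ and $q^*$ are well defined.

Apply Lemmas 1 and 2 with $X_t=(m_t)_+^2$, $b_i=H_{g_i}(m_i;1)$ and $c_i=1$. This gives both lower bounds, and Lemma 3 matches them. Finally, continuity shows that $q^*>q_\alpha$ exactly when $A_1>A_0$ somewhere in $[0,q_\alpha)$.

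*Part (b).* Rescale so that $|w_0^\perp|=1$. In (6), use the constant $\eta=(p\cdot F_g)_+/(\epsilon_g\,p\cdot m^\circ)$, evaluated at $m^\circ$. The initial derivative of $\epsilon_0$ is $-H_g(m^\circ;p)/(2p\cdot m^\circ)$. Lemma 3(a) then gives the upper bound.

For the lower bound, extend $e_1=m^\circ/|m^\circ|$ to an orthonormal basis $e_1,\dots,e_k$. With probability tending to one, (3) holds with error at most $h^2$ for all the vectors $\pm e_i$, $p$ and $p\pm e_i$. Work on this event, with $K=\lfloor hd\rfloor$.

Summing (3) over $\pm e_i$ gives $|m_t|^2\le|m^\circ|^2+Ch$, up to and including the first exit from the ball of radius $|m^\circ|+1$. So there is no exit for small $h$. The individual inequalities then place the path within $O(\sqrt h)$ of the segment $[0,m^\circ]$.

We may assume $\epsilon_0(m_K)\le\epsilon_0(m^\circ)$, since otherwise the bound is immediate. The hypothesis on the segment forces $\Delta=m_K-m^\circ$ to be $o(1)$ as $h\to0$. Inequality (3) for $e_1$ on $[t,K]$ then puts the entire path within $o(1)$ of $m^\circ$.

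For $\ell=p$ or $\ell=p\pm e_i$ with $i\ge2$, convexity and (3) now give
$$2(p\cdot m^\circ)\,\ell\cdot\Delta\le(\ell\cdot m_K)_+^2-(\ell\cdot m^\circ)^2\le hH_g(m^\circ;\ell)+o(h).\tag{13}$$
Taylor's formula reads $\epsilon_0(m_K)=\epsilon_0(m^\circ)-p\cdot\Delta+O(|\Delta|^2)$, so $p\cdot\Delta\ge-C|\Delta|^2$. Together with (13), this bounds $|p\cdot\Delta|$ and each $|e_i\cdot\Delta|$, $i\ge2$, by $C(h+|\Delta|^2)$.

The vectors $p,e_2,\dots,e_k$ form a basis and $\Delta=o(1)$, so $|\Delta|=O(h)$. Taylor's formula and (13) with $\ell=p$ finish the proof. ∎

*Proof of the Corollary.* We first recall why averaging is Bayes optimal on majority data. Let $e$ be the ideal normal and $\Sigma$ the sum of the $K$ signed samples. For a test point $x$, the posterior weight of label $y$ is proportional to $\mathbb E_e\exp(s\,e\cdot(\Sigma+yx))$, which increases with $|\Sigma+yx|$. The Bayes rule is therefore $\operatorname{sign}(\Sigma\cdot x)$. Its state tends to $s\sqrt\alpha$, so its error tends to $\Phi(-s\rho(s^2\alpha))$.

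For the minority, $F_1(m)\to f_1(0)+\mathbb E[U_1\mathbf 1\{U_1<0\}]$ as $m\to\infty$. For $\sigma<1$, this gives
$$A_1(q)\to A_\infty=\frac{\big[\sigma r\Phi(-r)+(1-\sigma^2)\phi(r)/\sigma\big]^2}{\Phi(-r)}.$$
By (1), $\liminf_{\alpha\to\infty}q^*/\alpha\ge A_\infty$. Choose $\sigma$ so small that $A_\infty>Cs^2$, and apply Theorem 3(a) and (11). The schedule from Lemma 3 does not depend on $e$. ∎

## E Proof for Theorem 4

A step from group $g$ has mean $-\gamma T_g(\theta)$ and second moment $\gamma^2\epsilon_g(\theta)$, where
$$T_g(\theta)=\tfrac12\big[\Phi(\theta/\sigma_g-s_g)-\Phi(-\theta/\sigma_g-s_g)\big],$$
$$\epsilon_g(\theta)=\tfrac12\big[\Phi(\theta/\sigma_g-s_g)+\Phi(-\theta/\sigma_g-s_g)\big].$$
The function $T_g$ is odd, bounded and increasing, with $T_g'(0)=l_g$. The error $\epsilon_g$ increases with $|\theta|$ from $O_g$ to $1/2$, and $\epsilon_0(\theta)-O_0\sim\kappa\theta^2$ near zero. Fix $\zeta\in(0,1/3)$.

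*Lower bound.* Let $W(\theta)=(1-e^{-L\theta^2})/L$. For large $L$,
$$W'T_g\le2(1+\zeta)l_gW,\qquad\epsilon_0-O_0\ge(1-\zeta)\kappa W.$$
Near zero, these follow from $\theta^2e^{-L\theta^2}\le W\le\theta^2$. Away from zero, both $W$ and $|W'|/W$ tend uniformly to zero as $L\to\infty$.

Fix such an $L$. Then $W'''$ is bounded and $W''\epsilon_g/2\ge O_g-CW$. For $Y_t=\mathbb EW(\theta_t)$ and rates below a small $\gamma_*$, Taylor's formula gives
$$Y_{t+1}\ge Y_t-2(1+2\zeta)l_g\gamma_tY_t+(1-\zeta)O_g\gamma_t^2\ge Y_t-\bar AY_t^2,$$
where $\bar A=\frac{(1+2\zeta)^2}{1-\zeta}\max_{g\in G}l_g^2/O_g$.

If $\gamma_t\ge\gamma_*$, then $|\theta_{t+1}|\ge\gamma_*/2$ with probability at least $O_g$. Indeed, a mistake ensures this when $|\theta_t|<\gamma_*/2$, and a correct prediction ensures it otherwise. In this case $Y_{t+1}\ge c$ for a constant $c>0$. At every rate, $Y_{t+1}\ge Y_t/2$.

Decrease $c$ so that $c\le Y_0$ and $2c\bar A\le\zeta$. Whenever $Y_{t+1}<c$, we then have $1/Y_{t+1}\le1/Y_t+\bar A/(1-\zeta)$. Thus $1/Y_K\le1/c+K\bar A/(1-\zeta)$. Letting $K\to\infty$ and then $\zeta\to0$ proves the lower bound.

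*Upper bound.* Use the best group throughout, with $\gamma_t=1/(l_g(t+1))$. Now take $W(\theta)=2(\cosh L\theta-1)/L^2$. We have $W\ge\theta^2$ and $|W'|/W\ge\max(L,2/|\theta|)$, and $W\to\infty$ uniformly away from zero as $L\to\infty$. So for large $L$,
$$W'T_g\ge2(1-\zeta)l_gW,\qquad\epsilon_0-O_0\le(1+\zeta)\kappa W.$$
Also $W''(\theta+x)/2\le e^{L|x|}\cosh L\theta$ and $\epsilon_g(\theta)\cosh L\theta\le O_g+CW(\theta)$. With $Y_t=\mathbb EW(\theta_t)$, Taylor's formula gives, for large $t$,
$$Y_{t+1}\le\Big(1-\frac{2-3\zeta}t\Big)Y_t+\frac{(1+\zeta)O_g}{l_g^2t^2}.$$
Chung's lemma [16] states that a nonnegative sequence with $Y_{t+1}\le(1-a/t)Y_t+b/t^2$ for large $t$, where $a>1$ and $b>0$, satisfies $\limsup tY_t\le b/(a-1)$. Applying it and letting $\zeta\to0$ completes the proof. ∎
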